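# THE WORST CASE OF COPOSITIVE LIFTINGS VIA FLAG ALGEBRAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Klerk and Pasechnik [*SIAM J. Optim.*, 12 (2002), pp. 875–892] bounded the stability number by a hierarchy of semidefinite programs (SDPs), and asked how many liftings suffice for all graphs with a given stability number. We show that questions of this kind reduce to a single SDP for each level. Consider the graphs, or uniform hypergraphs, that contain no homomorphic image of any of finitely many connected ones, and maximize a linear combination of subgraph densities over the vertex weights. For every number of liftings, the supremum of the resulting bound over this class equals the value of an explicit finite SDP. If every two vertices of each forbidden hypergraph share an edge, this SDP is Razborov's flag algebra relaxation. For rational objectives the worst case of each level is therefore a computable algebraic number. We obtain the exact gap curve of every level for hypergraph Lagrangians, and graphs that are locally covered by $r+2$ cliques but have arbitrarily large $\vartheta^{(r)}$. We also prove an analogous reduction for Lasserre's hierarchy for induced subgraph problems.

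**Key words.** stability number, copositive cone, semidefinite programming, lifting, flag algebra, integrality gap

**AMS subject classifications.** 90C22, 05C35, 05C65, 05C69

## 1. Introduction.

De Klerk and Pasechnik [4] wrote the stability number $\alpha(G)$ as a copositive program and applied Parrilo's approximations [13] to obtain bounds $\vartheta^{(r)}(G)$. They conjectured that $\alpha(G)-1$ liftings give the exact value, however large the graph. Gvozdenović and Laurent [7] proved this for $\alpha(G)\le 8$, and Baek and Vargas [1] recently proved it in general.

Even for fixed $\alpha(G)$, such a statement concerns infinitely many SDPs. A certificate for one graph may use its eigenvectors, a coloring, or any other global information. Yet the coefficients of the certificate in [1] depend only on the adjacencies among the few vertices that index them. Certificates of this local kind are the ones produced by Razborov's flag algebras [17].

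In this paper we show that this is forced. If $r$ liftings prove a bound for every member of a class, then one local certificate of the same degree proves it for all members at once. This holds for every density objective and every class defined by finitely many connected forbidden homomorphic images (Theorem 2.1). When cliques are forbidden, "local" has its usual flag algebra meaning. In general one must also record which small graphs are attached to the indexing vertices.

The theorem makes worst-case guarantees at a fixed level decidable, although the same question for the true optimum is undecidable [8]. It also turns the gap of the finite SDP into a gap on actual instances. In particular, it determines how large the bound can be, at each level, for a hypergraph whose Lagrangian is at most a given number. Section 5 extends the reduction to Lasserre's hierarchy [11].

Raymond, Saunderson, Singh, and Thomas [16] showed that flag algebras arise by symmetry reduction of sums of squares in the *edge* variables of an unknown graph. Our variables belong to the *vertices* of a given graph, which need not have any symmetry. Raghavendra and Steurer [15] showed how to approximate the gap of the basic SDP for a constraint satisfaction problem. Our result concerns different problems, is exact, and holds at every level. For the stability number, lower bounds of $\alpha(G)-1$ liftings are known [18] for the weaker hierarchy of Peña, Vera, and Zuluaga [14].

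Our hard instances use labelings devised in finite model theory by Hodkinson and Otto [9] and by Hubička, Konečný, and Nešetřil [10]. The main new point is that such labelings create almost no correlation that a semidefinite constraint can detect (Lemma 3.2).

### 1.1. Preliminaries.

**Hypergraphs.** Fix $k\ge2$. A *$k$-graph* is a finite $k$-uniform hypergraph. Its *shadow* is the graph joining two vertices when they share an edge. A $k$-graph is *connected* if its shadow is connected, and it *covers pairs* if its shadow is complete. A homomorphism is a map of vertices that sends edges onto edges.

Throughout, $\mathcal F$ is a finite, possibly empty, family of connected $k$-graphs, each with at least one edge. We write $\mathcal C$ for the class of $k$-graphs that receive no homomorphism from a member of $\mathcal F$. For $\mathcal F=\{K_{\alpha+1}\}$, these are the complements of the graphs with stability number at most $\alpha$.

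Let $H=(V,E)$ and $\mathbf v=(v_1,\dots,v_j)\in V^j$, with repetitions allowed. Then $H[\mathbf v]$ is the $k$-graph on $[j]$ in which a $k$-set $I$ is an edge if $\{v_i:i\in I\}\in E$. For a sequence $\beta$ of distinct positions, $\mathbf v[\beta]$ is the corresponding subtuple. Juxtaposition denotes concatenation, and $w_{\mathbf v}=w_{v_1}\cdots w_{v_j}$.

**Liftings.** An *objective* of degree $d$ is an isomorphism-invariant real function $c$ on the $k$-graphs with $d$ vertices. Put
$$f_H(w)=\sum_{\mathbf v\in V^d}c(H[\mathbf v])\,w_{\mathbf v},\qquad \lambda(H)=\max_{w\in\Delta}f_H(w),$$
where $\Delta=\{w\ge0:e^Tw=1\}$ and $e$ is the all-one vector. Let $\Sigma$ be the cone of forms $p$ for which $p(x\circ x)$ is a sum of squares, where $\circ$ is the componentwise product. The bound after $N-d$ liftings is
$$\lambda_N(H)=\min\left\{\lambda:\ \lambda(e^Tw)^N-f_H(w)(e^Tw)^{N-d}\in\Sigma\right\}.\tag{1}$$
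Clearly $\lambda(H)\le\lambda_N(H)\le\max c$.

The *edge objective* has $d=k$ and takes the value $1$ on an edge and $0$ on a nonedge. In this case $\lambda(H)$ is $k!$ times the Lagrangian of $H$. For $k=2$, the Motzkin–Straus theorem [12] and the definition of $\vartheta^{(r)}$ in [4] give
$$\lambda(H)=1-\frac1{\alpha(\bar H)},\qquad \lambda_{r+2}(H)=1-\frac1{\vartheta^{(r)}(\bar H)}.\tag{2}$$

The first part of the next lemma is well known.

**LEMMA 1.1.** *A form $p$ of degree $N$ lies in $\Sigma$ if and only if*
$$p(w)=\sum_{0\le m\le N/2}\ \sum_{\mathbf b\in V^{N-2m}}w_{\mathbf b}\Big\|\sum_{\mathbf g\in V^m}\xi_m(\mathbf b\mathbf g)\,w_{\mathbf g}\Big\|^2\tag{3}$$
*for some vectors $\xi_m(\mathbf b\mathbf g)$ that are symmetric in the entries of $\mathbf g$. If $p\le1$ on $\Delta$, these vectors have norm at most a constant $C_N$ depending only on $N$.*

*Proof.* Any form (3) lies in $\Sigma$. Conversely, write each form being squared in $p(x\circ x)$ as $\sum_{I\subseteq V}q_I(x\circ x)\prod_{i\in I}x_i$. Averaging over sign changes of $x$ removes the cross terms and gives (3).

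For the bound, set to zero all variables not occurring in $\mathbf b\mathbf g$. At most $N$ remain. On the part of this face of $\Delta$ where they are all at least $1/(2N)$, the vector-valued form in the term indexed by $\mathbf b$ has norm at most $(2N)^{N/2}$. This part has nonempty relative interior. By equivalence of norms, the coefficients of the form are bounded in terms of $N$ alone. The coefficient of $w_{\mathbf g}$ is a positive integer multiple of $\xi_m(\mathbf b\mathbf g)$. □

## 2. The worst case via semidefinite programming.

Fix $N$, and fix $L\ge\max(N,k)$ such that every member of $\mathcal F$ has at most $L$ vertices. We use two notions of the type of a tuple $\mathbf v\in V(H)^j$.

- Its *plain type* is $H[\mathbf v]$.
- Its *extended type* is the set of pairs $(P,\rho)$ with the following properties. The $k$-graph $P$ is connected and has its vertices in $[L]$. The map $\rho$ sends a nonempty set $R\subseteq V(P)$ to $[j]$. Some homomorphism $P\to H$ sends every $x\in R$ to $v_{\rho(x)}$.

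Expansions of the second kind are familiar from the theory of universal graphs [3]. Taking $P$ to be an edge shows that the extended type determines the plain type.

For either notion, let $\mathcal T_j$ be the finite set of types of $j$-tuples in members of $\mathcal C$. The type $\tau$ of $\mathbf v$ determines the type of $\mathbf v[\beta]$, which we denote by $\tau[\beta]$. Every type is realized by a tuple with distinct entries, since repeated vertices can be replaced by twins.

For $\tau\in\mathcal T_N$, let $\bar c(\tau)$ be the average of $c$ over the $d$-subsets of $[N]$. Let $\operatorname{Avg}_m$ denote the average over all orderings of $[N]$, each cut into consecutive blocks $\beta,\gamma,\gamma'$ of lengths $N-2m,m,m$. Define
$$\varphi_N:=\inf\lambda\tag{4}$$
subject to
$$\lambda\ \ge\ \bar c(\tau)+\sum_{1\le m\le N/2}\operatorname{Avg}_m\,Q_m\big(\tau[\beta\gamma],\tau[\beta\gamma']\big)\qquad\forall\,\tau\in\mathcal T_N,\tag{5}$$
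where each $Q_m$ is a positive semidefinite matrix indexed by $\mathcal T_{N-m}$.

For plain types, this is the flag algebra SDP on $N$ vertices with all flags included. The rows of $Q_m$ are the flags with $N-2m$ labeled vertices. Ordering the remaining vertices, as we do, does not change the value.

Call $\mathcal F$ *$N$-simple* if the shadow of each member is either complete or not $N$-colorable. Families of cliques, and the empty family, are $N$-simple for all $N$. We can now state our main result.

**THEOREM 2.1.** *Let $c$ be an objective of degree $d\le N$. Define $\varphi_N$ with extended types or, if $\mathcal F$ is $N$-simple, with either kind of type. Then*
$$\sup_{H\in\mathcal C}\lambda_N(H)=\varphi_N,$$
*and the infimum in* (4) *is attained.*

One inequality is straightforward.

**LEMMA 2.2.** *For either kind of type, if all $N$-tuples of $H$ have types in $\mathcal T_N$, then $\lambda_N(H)\le\varphi_N$.*

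*Proof.* Apply (5) to the type of $\mathbf v\in V^N$, multiply by $w_{\mathbf v}$, and sum over $\mathbf v$. This expresses the form in (1) as a form with nonnegative coefficients plus
$$\sum_{m\ge1}\sum_{\mathbf b}w_{\mathbf b}\sum_{\mathbf g,\mathbf g'}Q_m\big(\operatorname{type}(\mathbf b\mathbf g),\operatorname{type}(\mathbf b\mathbf g')\big)w_{\mathbf g}w_{\mathbf g'}.$$
Both lie in $\Sigma$. □

*Example* 2.1. Plain types do not suffice for general $\mathcal F$. Let $\mathcal F=\{C_5\}$, $N=4$, and $H\in\mathcal C$. Write $\mathbb E$ for the average over independent vertices $a,b$ drawn from $w\in\Delta$. Let $\delta(a)$ be the weight of the neighbors of $a$, and $\kappa(a,b)$ the weight of the common neighbors of $a$ and $b$. Write $a\approx b$ if $a$ and $b$ have a common neighbor, and let $\nu(a)$ be the weight of $\{b:a\approx b\}$.

If $ab$ is an edge, no vertex $x$ satisfies $a\approx x\approx b$. Hence, after homogenization to degree four,
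$$\mathbb E\big[1_{a\approx b}(\kappa-\tfrac3{10})^2\big]+\tfrac9{80}\,\mathbb E\Big[1_{ab\in E}\big(1-\nu(a)-\nu(b)\big)+\big(10\delta(a)-4+\tfrac{\nu(a)}{10}\big)^2+\tfrac{1-\nu(a)^2}{100}\Big]$$
lies in $\Sigma$. The terms involving $\nu$ cancel, leaving
$$\mathbb E\kappa^2-\tfrac35\mathbb E\kappa+\tfrac9{80}\big(\mathbb E\delta+\mathbb E(10\delta-4)^2+\tfrac1{100}\big).$$
This equals $-f_H$ for an objective of degree four, so $\lambda_4\le0$ on $\mathcal C$. On the uniformly weighted $C_5$ the expression equals $-3/1600$. All $4$-tuples of $C_5$ have bipartite plain types, so Lemma 2.2 gives $\varphi_4\ge3/1600$ for plain types.

## 3. Construction of the hard instances.

From now on, types are chosen as in Theorem 2.1. We construct one $H\in\mathcal C$ together with a random tuple for each type. Averaging any certificate for $H$ over these tuples will give a nearly feasible solution of (5).

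### 3.1. Random tuples and labels.

**DEFINITION 3.1.** *A* system *on a finite set $V$ assigns to each $\tau\in\mathcal T_j$, $j\le N$, a random tuple $\mathbf v_\tau\in V^j$ with distinct entries, such that $\mathbf v_\tau[\beta]$ has the same distribution as $\mathbf v_{\tau[\beta]}$ for all $\beta$.*

*For $S\subseteq[j]$, let $\mathbb E_S$ be conditional expectation given the entries of $\mathbf v_\tau$ in positions $S$. The system is* $\epsilon$-mixing *if, for all $\tau,S,T$,*
$$\|\mathbb E_S\mathbb E_T-\mathbb E_{S\cap T}\|\le\epsilon\tag{6}$$
*in the $L^2$ operator norm. It is* $\eta$-spread *if, given the entries in any set of positions, each other entry takes any one value with probability at most $\eta$.*

With $B=S\cap T$, the operator in (6) is $(\mathbb E_S-\mathbb E_B)(\mathbb E_T-\mathbb E_B)$. It commutes with multiplication by functions of the entries in $B$. Thus (6) is equivalent to the following statement: conditionally on any value of the entries in $B$,
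$$|\mathbb E\,XY|\le\epsilon\|X\|_2\|Y\|_2\tag{7}$$
for all mean-zero functions $X$ of the entries in $S$ and $Y$ of the entries in $T$. The same bounds hold for vector-valued functions.

We refine a system by attaching labels. Let $\mathcal U$ be a family of subsets of $V$, each with its own finite set of labels. A *rule* for $u\in\mathcal U$ specifies, for each $\tau$ and each possible value $\mathbf v$ of $\mathbf v_\tau$, a random labeling of the entries of $\mathbf v$ that lie in $u$. We require that its restriction to $\mathbf v[\beta]$ has the distribution specified for $(\tau[\beta],\mathbf v[\beta])$.

Draw $\mathbf v_\tau$ and apply all the rules independently. Regard each entry, together with all its labels, as an element of a new finite set. This gives a new system, the *labeled system*.

**LEMMA 3.2.** *Suppose that a system is $\epsilon$-mixing and $\eta$-spread, and that $|u|\le L$ for all $u\in\mathcal U$. Then the labeled system is $\max(\epsilon,NL\eta)$-mixing and $\eta$-spread.*

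Note that the conclusion does not depend on the number of sets in $\mathcal U$.

*Proof.* Fix $\tau$, and let $\mathbf v$ be the unlabeled tuple. Given $\mathbf v$, the distribution of the labels in positions $S$ depends only on the entries of $\mathbf v$ in $S$. Therefore conditioning on the labeled entries in $S$ gives $\mathbf v$ the same distribution as conditioning on the unlabeled ones. In particular, the labeled system is $\eta$-spread.

To prove (7), condition throughout on the labeled entries in $B=S\cap T$. Given $\mathbf v$, the labelings for different $u$ remain independent. Let $A_u$ be the operator that averages over the labeling for $u$, keeping $\mathbf v$ and the other labelings fixed. The $A_u$ are commuting orthogonal projections. By the requirement on rules, each preserves the functions of the labeled entries in $S$, and likewise for $T$.

For $W\subseteq\mathcal U$, consider the Efron–Stein component [5]
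$$X_W=\prod_{u\in W}(I-A_u)\prod_{u\notin W}A_u\,X,$$
and define $Y_W$ similarly. Then
$$\mathbb E\,XY=\sum_W\mathbb E\,X_WY_W,\qquad \|X\|_2^2=\sum_W\|X_W\|_2^2,\qquad \|Y\|_2^2=\sum_W\|Y_W\|_2^2.$$
The components $X_\emptyset$ and $Y_\emptyset$ are mean-zero functions of the unlabeled entries in $S$ and $T$. Hence $|\mathbb E\,X_\emptyset Y_\emptyset|\le\epsilon\|X_\emptyset\|_2\|Y_\emptyset\|_2$.

For $W\ne\emptyset$, choose one $u\in W$. Let $\mathcal E$ be the event that some entry of $\mathbf v$ in $S\setminus B$ lies in $u$, and define $\mathcal E'$ in the same way for $T\setminus B$. Outside $\mathcal E$ we have $A_uX=X$, and so $X_W=0$. Similarly, $Y_W=0$ outside $\mathcal E'$.

Given the labeled entries in $S$, the event $\mathcal E'$ has probability at most $NL\eta$. The same holds for $\mathcal E$ given the labeled entries in $T$. Consequently
$$|\mathbb E\,X_WY_W|\le\|X_W1_{\mathcal E'}\|_2\,\|Y_W1_{\mathcal E}\|_2\le NL\eta\,\|X_W\|_2\|Y_W\|_2.$$
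Summing over $W$ and applying the Cauchy–Schwarz inequality completes the proof. □

### 3.2. Removal of the forbidden subgraphs.

A *complex* is a finite family of sets of size at most $N$, called *faces*, that is closed under taking subsets. Each ordering $\mathbf v$ of a face is assigned a type $\tau$, in such a way that $\mathbf v[\beta]$ is assigned $\tau[\beta]$. The *graph* of the complex consists of the faces of size at most two. Its *$k$-graph* has as edges the faces of size $k$ whose type specifies an edge.

**LEMMA 3.3.** *If the graph of a complex is chordal and all its cliques are faces, then the $k$-graph of the complex belongs to $\mathcal C$.*

*Proof.* First suppose that types are plain and $\mathcal F$ is $N$-simple. The graph is chordal with clique number at most $N$, so it is $N$-colorable. This excludes the members of $\mathcal F$ whose shadow is not $N$-colorable. The image of any other member is a clique, hence a face. This is impossible because plain types belong to $\mathcal C$.

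Now consider extended types. Let $H_1,H_2\in\mathcal C$ intersect exactly in the entries of a tuple $\mathbf b$ that has the same type in both. Let $\psi:P\to H_1\cup H_2$ be a homomorphism whose image meets $V(H_1)$, where $P$ is connected and has at most $L$ vertices. We claim that some homomorphism $P\to H_1$ agrees with $\psi$ on $\psi^{-1}(V(H_1))$.

Consider the components formed by the edges of $P$ that are not sent to edges of $H_1$. Each is mapped into $H_2$. Since $P$ is connected, each contains a vertex mapped into $\mathbf b$. By equality of types, it can be mapped into $H_1$ without moving the vertices sent to $\mathbf b$. Its other vertices lie in no edge outside the component. Remapping all these components proves the claim.

The claim and its symmetric version show that $H_1\cup H_2\in\mathcal C$, and that tuples of either $H_i$ keep their types in the union.

Order the vertices of the chordal graph so that the earlier neighbors of each vertex $x$ form a clique $\mathbf b$. Add the vertices in this order. At each step, glue along $\mathbf b$ a new member of $\mathcal C$ that realizes the type assigned to $\mathbf bx$. The result is a member of $\mathcal C$ in which every face has its assigned type. It therefore contains the $k$-graph of the complex. □

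**THEOREM 3.4.** *For every $\epsilon>0$ there are $H\in\mathcal C$ and an $\epsilon$-mixing system on $V(H)$ such that $H[\mathbf v_\tau]$ is always the plain type determined by $\tau$.*

*Proof. Step* 1: *an initial system.* Let $\mathbf v_\tau$ be a uniformly random tuple of distinct elements of $[n]$. This system is $\eta$-spread with $\eta=1/(n-N)$.

Given the entries in $B=S\cap T$, those in $S\setminus B$ and $T\setminus B$ are distributed as two independent uniform tuples conditioned to be disjoint. Two such independent tuples meet with probability $q\le N^2\eta$, and this probability is unchanged when either is fixed. For independent tuples, mean-zero functions satisfy $\mathbb E\,XY=0$, and the event of meeting contributes at most $q\|X\|_2\|Y\|_2$ in absolute value. So the system is $q/(1-q)$-mixing.

Choose $n$ so large that $q/(1-q)\le\epsilon$ for all $S,T$, and $NL\eta\le\epsilon$. By Lemma 3.2, all the systems constructed below are $\epsilon$-mixing.

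*Step* 2: *recording the types.* Number the types by distinct elements of a cyclic group $\mathbb Z_M$. For every nonempty $u\subseteq[n]$ with $|u|\le N$, use the following rule. The entries in $u$ receive independent uniform labels in $\mathbb Z_M$. If all elements of $u$ occur, we condition the sum of these labels to be the number of the type of the subtuple listing $u$ in increasing order. Any proper subset of the labels is still uniform, so this is a valid rule.

A labeled tuple now determines $\tau$. Hence the sets of entries of the tuples that occur with positive probability form a complex $X_0$.

*Step* 3: *removing bad cliques and cycles.* Given a system with complex $X_i$, label it by the following rules, adapted from [9] and [10], respectively.

- Let $u$ be a clique of size at most $L$ that is not a face. A face contains at most $|u|-1$ elements of $u$. Give them uniformly random distinct labels from $[\,|u|-1\,]$.
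- Let $u$ be an induced cycle of length between $4$ and $L$, and distinguish one of its edges. A face meets $u$ in at most one vertex or in an edge. Give these vertices uniform bits, conditioned to differ across the distinguished edge and to agree across any other edge.

Let $X_{i+1}$ be the complex of the labeled system. Forgetting the new labels maps each face bijectively to a face of $X_i$ of the same type. Repeat this $J=\binom L2+1$ times, and let $H$ be the $k$-graph of $X_J$. Then $H[\mathbf v_\tau]$ is as required.

It remains to show that $H\in\mathcal C$. Suppose that some $F\in\mathcal F$ maps to $H$ with image $Y_J$, and let $Y_i$ be the projection of $Y_J$ to $X_i$. The projection $Y_{i+1}\to Y_i$ is a surjective homomorphism of the induced graphs. Unless it is an isomorphism, it decreases the number of nonadjacent pairs of distinct vertices. Since $|Y_J|\le L$, it is an isomorphism for some $i$.

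For this $i$, every clique $u\subseteq Y_i$ is a face, since otherwise its lift would carry $|u|$ distinct labels from a set of size $|u|-1$. Also $Y_i$ contains no induced cycle of length at least four, since the bits on its lift would change exactly once around the cycle. Thus Lemma 3.3 applies to the restriction of $X_i$ to $Y_i$. But $F$ maps to the $k$-graph of this restriction, a contradiction. □

### 3.3. Proof of Theorem 2.1.

After an affine change of the objective we may assume $0\le c\le1$. Take $H$ from Theorem 3.4 and put $\lambda=\lambda_N(H)$. The form in (1) is at most $1$ on $\Delta$. It therefore has a representation (3) with vectors of norm at most $C_N$.

Let $\tau\in\mathcal T_N$ and $\mathbf v=\mathbf v_\tau$. Compare the coefficients of the squarefree monomial $w_{\mathbf v}$ in (3) and divide by $N!$. The term $m=0$ is nonnegative, so
$$\lambda-\bar c(\tau)\ \ge\ \sum_{1\le m\le N/2}\operatorname{Avg}_m\big\langle\xi_m(\mathbf v[\beta\gamma]),\xi_m(\mathbf v[\beta\gamma'])\big\rangle.\tag{8}$$

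For $\sigma\in\mathcal T_{N-m}$ and $\mathbf b\in V^{N-2m}$, let $\mathcal B$ be the event that $\mathbf v_\sigma$ begins with $\mathbf b$. Set
$$z_\sigma(\mathbf b)=\sqrt{\Pr(\mathcal B)}\ \mathbb E\big[\xi_m(\mathbf v_\sigma)\mid\mathcal B\big],\qquad Q_m(\sigma,\sigma')=\sum_{\mathbf b}\langle z_\sigma(\mathbf b),z_{\sigma'}(\mathbf b)\rangle,$$
with $z_\sigma(\mathbf b)=0$ if $\Pr(\mathcal B)=0$. Each $Q_m$ is a Gram matrix with entries bounded by $C_N^2$.

Let $Z,Z'$ be the two random vectors in a term of (8), and let $B$ be the set of positions in $\beta$. By the consistency condition in Definition 3.1,
$$Q_m\big(\tau[\beta\gamma],\tau[\beta\gamma']\big)=\mathbb E\langle\mathbb E_BZ,\mathbb E_BZ'\rangle.$$
By (6), this differs from $\mathbb E\langle Z,Z'\rangle$ by at most $\epsilon C_N^2$. Taking expectations in (8) shows that the $Q_m$ satisfy (5) with the value $\lambda+N\epsilon C_N^2$. Together with Lemma 2.2, this gives
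$$\lambda_N(H)\le\varphi_N\le\lambda_N(H)+N\epsilon C_N^2.$$
Letting $\epsilon\to0$ proves the equality. The matrices $Q_m$ stay bounded, and any limit point attains the infimum. □

*Remark* 3.1. The instance $H$ does not depend on the objective. Also, the proof treats each $m$ separately, so the theorem remains true if both (3) and (5) are restricted to $m\le m_0$. The case $m_0=0$ is the linear hierarchy of [4], and $m_0=1$ is the hierarchy of [14].

## 4. Applications to stable sets and Lagrangians.

**COROLLARY 4.1.** *Given $\mathcal F$, a rational objective, and $N\ge d$, the number $\sup_{H\in\mathcal C}\lambda_N(H)$ is algebraic and can be computed exactly.*

*Proof.* Every extended type is realized in a $k$-graph of bounded size: keep the tuple and one homomorphic image for each pair in its type. So $\mathcal T_N$ can be listed. Now apply quantifier elimination over the reals to (4)–(5). □

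In contrast, Hatami and Norine [8] showed that it is undecidable whether $\sup_H\lambda(H)\le0$ for a given rational objective, already for graphs with $\mathcal F=\emptyset$.

Next we determine how far the bound can be from the true optimum. For the edge objective and $s\ge0$, define the *gap curve*
$$\Gamma_N(s)=\sup\{\lambda_N(H):\ H\text{ a }k\text{-graph with }\lambda(H)\le s\}.$$

**THEOREM 4.2.** *For all $N\ge k$ and $s\ge0$, the number $\Gamma_N(s)$ is the value of* (4)–(5) *when $\mathcal T_j$ consists of the $k$-graphs $G$ on $[j]$ with $\lambda(G)\le s$. In particular, $\Gamma_N$ is a step function with finitely many steps, and its values and breakpoints are algebraic.*

*Proof.* One has $\lambda(H[\mathbf v])\le\lambda(H)$, by adding up the weights of repeated entries. So Lemma 2.2 gives the upper bound.

For the lower bound, let $\mathcal F$ consist of

- the $k$-graphs $F$ on at most $N$ vertices that cover pairs and have $\lambda(F)>s$;
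- the minimal $k$-graphs whose shadow contains $K_{N+1}$.

This family is finite and $N$-simple, and its members are connected.

Let $H\in\mathcal C$, and choose a maximizer of $f_H$ with minimal support. This support induces a $k$-graph that covers pairs. Otherwise $f_H$ would be affine along a transfer of weight between two of its vertices, and the support could be reduced. The support therefore has at most $N$ vertices, and $\lambda(H)\le s$.

Conversely, every $G$ with at most $N$ vertices and $\lambda(G)\le s$ lies in $\mathcal C$. Thus the plain types of $\mathcal C$ are those in the statement, and Theorem 2.1 gives the lower bound. Finally, the SDP changes only at the finitely many algebraic numbers $\lambda(G)$ with $|V(G)|\le N$. □

By [1], $\vartheta^{(r)}(G)$ is exact whenever $\alpha(G)\le r+1$. One step further, even a much stronger local assumption gives no bound at all.

**COROLLARY 4.3.** *For all $r\ge0$ and $\ell$, the number $\vartheta^{(r)}(G)$ is unbounded on the graphs $G$ in which every set of at most $\ell$ vertices is covered by $r+2$ cliques.*

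*Proof.* Put $N=r+2$, and let $\mathcal F$ consist of the connected graphs on at most $\ell$ vertices that are not $N$-colorable. This family is $N$-simple, and the complements of members of $\mathcal C$ have the stated property. For the edge objective, constraint (5) at $\tau=K_N$ reads
$$\lambda\ge1+\sum_mQ_m(K_{N-m},K_{N-m})\ge1.$$
Hence $\sup_{H\in\mathcal C}\lambda_N(H)=1$, and (2) completes the proof. □

*Example* 4.1. Known limitations of flag algebras also carry over. For a graph $H$ with adjacency matrix $A$, let
$$f_H(w)=(w^TAw)^3-(e^Tw)^2\sum_{h,i,j,l}A_{hi}A_{ij}A_{jl}\,w_hw_iw_jw_l.$$
The Blakley–Roy inequality gives $\lambda(H)=0$ for all $H$. Blekherman, Raymond, Singh, and Thomas [2] proved that this inequality has no sum-of-squares proof in the flag algebra. Since (4) is attained, $\varphi_N>0$ for every $N\ge6$. So for every number of liftings there is a graph with $\lambda_N(H)>0$.

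## 5. The hierarchy of Lasserre.

The same instances work for $0/1$ formulations. Fix $t\ge1$ and put $N=2t$. Let $\mathcal D$ be a class of $k$-graphs closed under isomorphism and induced subgraphs. Call a vertex set, or a type, *feasible* if the $k$-graph it induces lies in $\mathcal D$. Let $c$ be an isomorphism-invariant function on the $k$-graphs with at most $2t$ vertices. We wish to maximize
$$g(U)=\sum_{S\subseteq U,\ |S|\le2t}c(H[S])$$
over the feasible $U\subseteq V(H)$. When $\mathcal D$ consists of the complete graphs and $g(U)=|U|$, the optimum is $\alpha(\bar H)$.

Let $\operatorname{las}_t(H)$ be the infimum of the $\lambda$ for which there are vectors $\xi_S$ with
$$\lambda-g(U)=\Big\|\sum_{S\subseteq U,\ |S|\le t}\xi_S\Big\|^2\qquad\text{for all feasible }U,\ |U|\le2t.\tag{9}$$
By Möbius inversion, this is the sum-of-squares form of Lasserre's relaxation of order $t$. Its equations are $x_v^2=x_v$ and $\prod_{v\in U}x_v=0$ for infeasible $U$.

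Let $\psi_t$ be the infimum of the $\lambda$ for which there are vectors $\zeta_s(\sigma)$ with
$$\lambda-g(\tau)=\sum_\beta\Big\|\sum_\gamma\zeta_{|\beta|}(\tau[\beta\gamma])\Big\|^2\qquad\text{for all feasible }\tau\in\mathcal T_j,\ j\le2t.\tag{10}$$
Here $g(\tau)$ is the value of $g$ on a set of type $\tau$. The sums run over sequences $\beta,\gamma$, possibly empty, such that $\beta\gamma$ consists of at most $t$ distinct elements of $[j]$. This is a finite SDP in the Gram matrix of the $\zeta_s(\sigma)$. We put $\inf\emptyset=\infty$.

**THEOREM 5.1.** *With extended types, or with plain types if $\mathcal F$ is $2t$-simple, one has $\sup_{H\in\mathcal C}\operatorname{las}_t(H)=\psi_t$.*

*Proof.* Given a solution of (10), let $\xi_S$ have one block for each tuple $\mathbf b$ of distinct vertices. In that block put the sum of $\zeta_{|\mathbf b|}(\operatorname{type}(\mathbf b\mathbf g))$ over all $\mathbf g$ for which $\mathbf b\mathbf g$ is an ordering of $S$. These vectors satisfy (9).

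Conversely, let $\lambda>\sup_{H\in\mathcal C}\operatorname{las}_t(H)$, and take $H$ from Theorem 3.4. Then (9) has a solution with this $\lambda$, since the value can be increased by adding a coordinate to $\xi_\emptyset$. Möbius inversion in (9) bounds the $\xi_S$ for feasible $S$, independently of $H$.

Fix a feasible $\tau\in\mathcal T_j$. For $S\subseteq[j]$ with $|S|\le t$, let $Z_S$ be the vector indexed by the entries of $\mathbf v_\tau$ in positions $S$. As in the approximate Efron–Stein decomposition of [6], put
$$\Pi_B=\sum_{A\subseteq B}(-1)^{|B\setminus A|}\mathbb E_A,\qquad\text{so that}\qquad Z_S=\sum_{B\subseteq S}\Pi_BZ_S.$$
If $B\neq B'$, then $\|\Pi_B\Pi_{B'}\|=O(\epsilon)$. Indeed, use (6) to replace each $\mathbb E_A\mathbb E_{A'}$ by $\mathbb E_{A\cap A'}$. The resulting terms cancel in pairs on adding or removing a fixed element of $B\triangle B'$. Taking expectations in (9) therefore gives
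$$\lambda-g(\tau)=\sum_B\mathbb E\Big\|\sum_{S\supseteq B,\ |S|\le t}\Pi_BZ_S\Big\|^2+O(\epsilon).\tag{11}$$

Let $\beta$ and $\gamma$ be orderings of $B$ and $S\setminus B$. Then $\Pi_BZ_S$ is a function of $\mathbf v_\tau[\beta]$. By consistency, this function depends only on $s=|\beta|$ and $\sigma=\tau[\beta\gamma]$. Let $\zeta_s(\sigma)$ list its values at all tuples $\mathbf b$, each multiplied by
$$\frac{\sqrt{\Pr(\mathbf v_\tau[\beta]=\mathbf b)}}{\sqrt{s!}\;|\gamma|!}.$$
With these vectors, (11) is (10) up to an error $O(\epsilon)$. Their Gram matrices are bounded and of fixed order. A limit point as $\epsilon\to0$ solves (10). □

**COROLLARY 5.2.** *For all $t\ge1$ and $\ell$, Lasserre's bound of order $t$ for $\alpha(G)$ is unbounded on the graphs in which every set of at most $\ell$ vertices is covered by $2t$ cliques.*

*Proof.* Use the family from Corollary 4.3 with $N=2t$. The feasible plain types are the complete graphs. Writing $(j)_s$ for the falling factorial, (10) becomes
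$$\lambda-j=\sum_{s=0}^t(j)_s\Big\|\sum_{i=0}^{t-s}(j-s)_i\,\zeta_s(K_{s+i})\Big\|^2,\qquad j=0,\dots,2t.$$
Both sides are polynomials in $j$ of degree at most $2t$, so they agree identically. For large $j$ the left side is negative and the right side is not. Hence $\psi_t=\infty$. □

## 6. Conclusions and future work.

On classes defined by finitely many connected forbidden homomorphic images, the worst case of each level of the copositive and Lasserre hierarchies is given by one finite SDP. When the forbidden hypergraphs cover pairs, the SDP for the copositive hierarchy is the flag algebra relaxation. For these classes, bounding the number of liftings uniformly is the same problem as finding a flag algebra proof.

Two questions remain. First, the instances in Theorem 3.4 are very large, since each round of labeling can increase the number of vertices exponentially. We do not know whether, for fixed $\mathcal F$ and $N$, instances of size polynomial in $1/\epsilon$ come within $\epsilon$ of $\varphi_N$.

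Second, Example 2.1 shows that extended types can give strictly better bounds than ordinary flags on the same number of vertices. It would be interesting to test them on open Turán problems whose forbidden hypergraphs do not cover pairs.

## REFERENCES

[1] J. Baek and L. F. Vargas, *Sum-of-squares certificates for copositive matrices via recursive identities: The de Klerk–Pasechnik conjecture and Hoffman–Pereira matrices*, arXiv:2609.01010, 2026.

[2] G. Blekherman, A. Raymond, M. Singh, and R. R. Thomas, *Simple graph density inequalities with no sum of squares proofs*, Combinatorica, 40 (2020), pp. 455–471.

[3] G. Cherlin, S. Shelah, and N. Shi, *Universal graphs with forbidden subgraphs and algebraic closure*, Adv. in Appl. Math., 22 (1999), pp. 454–491.

[4] E. de Klerk and D. V. Pasechnik, *Approximation of the stability number of a graph via copositive programming*, SIAM J. Optim., 12 (2002), pp. 875–892.

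[5] B. Efron and C. Stein, *The jackknife estimate of variance*, Ann. Statist., 9 (1981), pp. 586–596.

[6] T. Gur, N. Lifshitz, and S. Liu, *Hypercontractivity on high dimensional expanders*, in Proc. 54th ACM Symposium on Theory of Computing, 2022.

[7] N. Gvozdenović and M. Laurent, *Semidefinite bounds for the stability number of a graph via sums of squares of polynomials*, Math. Program., 110 (2007), pp. 145–173.

[8] H. Hatami and S. Norine, *Undecidability of linear inequalities in graph homomorphism densities*, J. Amer. Math. Soc., 24 (2011), pp. 547–565.

[9] I. Hodkinson and M. Otto, *Finite conformal hypergraph covers and Gaifman cliques in finite structures*, Bull. Symbolic Logic, 9 (2003), pp. 387–405.

[10] J. Hubička, M. Konečný, and J. Nešetřil, *All those EPPA classes (strengthenings of the Herwig–Lascar theorem)*, Trans. Amer. Math. Soc., 375 (2022), pp. 7601–7667.

[11] J. B. Lasserre, *An explicit exact SDP relaxation for nonlinear 0-1 programs*, in Integer Programming and Combinatorial Optimization, Lecture Notes in Comput. Sci. 2081, Springer, Berlin, 2001, pp. 293–303.

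[12] T. S. Motzkin and E. G. Straus, *Maxima for graphs and a new proof of a theorem of Turán*, Canad. J. Math., 17 (1965), pp. 533–540.

[13] P. A. Parrilo, *Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization*, Ph.D. thesis, California Institute of Technology, 2000.

[14] J. Peña, J. Vera, and L. F. Zuluaga, *Computing the stability number of a graph via linear and semidefinite programming*, SIAM J. Optim., 18 (2007), pp. 87–105.

[15] P. Raghavendra and D. Steurer, *How to round any CSP*, in Proc. 50th IEEE Symposium on Foundations of Computer Science, 2009.

[16] A. Raymond, J. Saunderson, M. Singh, and R. R. Thomas, *Symmetric sums of squares over $k$-subset hypercubes*, Math. Program., 167 (2018), pp. 315–354.

[17] A. A. Razborov, *Flag algebras*, J. Symbolic Logic, 72 (2007), pp. 1239–1282.

[18] L. F. Vargas, J. C. Vera, and P. J. C. Dickinson, *Low degree sum-of-squares bounds for the stability number: A copositive approach*, arXiv:2509.04949, 2025.
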